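# THE HAUSDORFF DIMENSION OF DEGENERACY IN CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem $\max\{f(x),g(x)\}\to\min$, $x\in R^n$, is called degenerate if $f=g$ and $\nabla f=\nabla g$ at one of its solutions. We determine how large the set of affine perturbations producing a degenerate problem can be. For convex $f,g\in C^1(R^n)$ the largest possible Hausdorff dimension of this subset of $R^{2n+1}$ is $2n-1$, while for convex $C^2$ data the dimension is $n$. More generally, we find the exact maximal dimension for any finite number of convex functions with locally $\alpha$-Hölder gradients, for all $n$ and $\alpha$.

*Mathematics subject classification (2020):* 49J35, 26B25, 28A78.

*Key words and phrases:* Convex function, generic property, Hausdorff dimension, minimax problem.

## 1. Introduction

Zaslavski [13], partially answering a question of Rubinov, studied the problems
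$$\max\{f(x),g(x)\}\to\min,\quad x\in R^n,$$
where $f,g$ are continuously differentiable, $f$ is convex, and the cost has a fixed coercive minorant. He proved that the problems having a solution at which $f=g$ and $\nabla f=\nabla g$ form a closed nowhere dense set. He obtained the same conclusion in the space $\mathscr M_{co}$ of pairs in which both functions are convex.

Here we ask what codimension this exceptional set has when a given problem is perturbed by affine functions. For $C^2$ data the answer is $n+1$. We show that for $C^1$ data the codimension which can be guaranteed is exactly $1$ if $f$ is convex and exactly $2$ if both functions are convex, however large $n$ is. We also find the exact answer in all the intermediate Hölder classes.

Nondegeneracy of various kinds for almost all perturbations is known for smooth [12], convex [3] and semialgebraic [2] problems. Our question reduces to the size of the set $\{(\nabla f(x),\nabla g(x)):x\in R^n\}$, and the closest earlier results belong to convex geometry. By Minty's theorem [10], the graph of the gradient of one convex function is an $n$-dimensional Lipschitz manifold. Fu, Pokorný and Rataj [6], refining [4] and [11], showed that the dimension is still $n$ for a difference of convex functions. So for convex $f,g$ every linear combination of $\nabla f$ and $\nabla g$ has an $n$-dimensional graph. Our examples show that the two gradients taken together can nevertheless fill a much larger set. We know of no earlier determination of its possible dimension.

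Let $n\ge1$ and $m\ge2$ be integers. We write $\langle\cdot,\cdot\rangle$ for the scalar product, $B(r)$ for the closed ball of radius $r$ about the origin, $\mathcal H^d$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For $0<\alpha\le1$ let $C^{1,\alpha}$ consist of the functions on $R^n$ whose gradient is $\alpha$-Hölder on every ball. Put $C^{1,0}=C^1(R^n)$.

A tuple $\mathbf f=(f_1,\dots,f_m)$ of $C^1$ functions is *degenerate* if for some $x\in R^n$
$$f_1(x)=\dots=f_m(x)=\inf_{R^n}\max_i f_i,\qquad \nabla f_1(x)=\dots=\nabla f_m(x).$$
For $m=2$ this is the condition studied in [13]. Given $u=(u_1,\dots,u_m)\in R^{mn}$ and $c=(c_2,\dots,c_m)\in R^{m-1}$, put $c_1=0$ and consider the functions
$$f_i-\langle u_i,\cdot\rangle+c_i,\quad i=1,\dots,m.\tag{1.1}$$
Up to a common additive constant, these are all the affine perturbations of $\mathbf f$. Let $\Sigma(\mathbf f)$ be the set of $(u,c)$ for which the tuple (1.1) is degenerate. Define also
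$$\Gamma(\mathbf f)=\{(\nabla f_1(x),\dots,\nabla f_m(x)):x\in R^n\},$$
$$\Lambda(\mathbf f)=\{(x,\nabla f_1(x),\dots,\nabla f_m(x)):x\in R^n\}.$$

**PROPOSITION 1.1.** *Let $f_1,\dots,f_m\in C^1(R^n)$ and let $f_1$ be convex. Then $\Sigma(\mathbf f)$ is $\sigma$-compact and is the image of $\Lambda(\mathbf f)$ under a locally Lipschitz map. Its projection to $R^{mn}$ is $\Gamma(\mathbf f)$.*

Set
$$d(n,m,\alpha)=n+(1-\alpha)\max_{k=0,\dots,n}\min\Big\{\frac{k}{2\alpha},\ \frac{(m-1)(n-k)}{1+\alpha}\Big\},\quad 0<\alpha\le1,\tag{1.2}$$
and $d(n,m,0)=m(n-1)+1$, which is the limit of (1.2) as $\alpha\to0$. Our main results are the following two theorems.

**THEOREM 1.1.** *Let $0\le\alpha\le1$, $d=d(n,m,\alpha)$, and let $f_1,\dots,f_m\in C^{1,\alpha}$ be convex. Then $\Sigma(\mathbf f)$ and $\Gamma(\mathbf f)$ have $\sigma$-finite $\mathcal H^d$-measure. If $\alpha=0$ and $n\ge2$, their $\mathcal H^d$-measure is zero.*

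**THEOREM 1.2.** *For each $\alpha\in[0,1]$ there are convex $f_1,\dots,f_m\in C^{1,\alpha}$ such that*
$$\dim\Sigma(\mathbf f)=\dim\Gamma(\mathbf f)=d(n,m,\alpha).$$
*Moreover, for any convex $g_1,\dots,g_m\in C^1(R^n)$ there is a sequence of such tuples, with $f_i\ge g_i$, converging to $(g_1,\dots,g_m)$ in $C^1$ on every ball.*

In particular, for $C^1$ data the extremal pairs are dense in the space $\mathscr M_{co}$ of [13] with its weak topology. For pairs we have
$$d(n,2,0)=2n-1,\qquad d(2,2,\alpha)=\frac{3+\alpha}{1+\alpha},\qquad d(3,2,\alpha)=\begin{cases}\dfrac{5+\alpha}{1+\alpha},&\alpha\le1/3,\\[2mm] \dfrac{1+5\alpha}{2\alpha},&\alpha\ge1/3.\end{cases}$$

The other class considered in [13] is much easier to treat. We include it to show what the convexity of the second function contributes.

**THEOREM 1.3.** *Let $0\le\alpha\le1$. The maximum of $\dim\Sigma(f,g)$ over all $f,g\in C^{1,\alpha}$ with $f$ convex is $n(2-\alpha)$. For every such pair, $\mathcal H^{2n}(\Sigma(f,g))=0$.*

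**COROLLARY 1.1.** *Let $n\ge2$. If $f,g\in C^1(R^n)$ are convex, then almost every translate of any two-dimensional subspace of $R^{2n+1}$ misses $\Sigma(f,g)$. There is such a pair for which, for almost every three-dimensional subspace, a set of translates of positive measure meets $\Sigma(f,g)$. If only $f$ is required to be convex, the same statements hold with dimensions one and two in place of two and three.*

## 2. Proof of Proposition 1.1

Suppose that (1.1) is degenerate at $x$. The maximum of these functions is then differentiable at its minimum point $x$, so their common gradient is zero (compare [13, Lemma 3.1]). Hence
$$u_i=\nabla f_i(x),\qquad c_i=f_1(x)-f_i(x)-\langle u_1-u_i,x\rangle,\quad i=1,\dots,m.\tag{2.1}$$

Conversely, assume (2.1). The functions (1.1) have equal values and zero gradients at $x$. The first of them is convex, so $x$ minimizes it and therefore also minimizes the maximum. Thus $(u,c)\in\Sigma(\mathbf f)$.

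The second formula in (2.1) defines a $C^1$ map $(x,u)\mapsto(u,c)$ which takes the closed set $\Lambda(\mathbf f)$ onto $\Sigma(\mathbf f)$. All the assertions follow. ∎

## 3. Auxiliary results

Throughout the rest of the paper
$$\gamma=\frac{2\alpha}{1+\alpha}.$$
For $\alpha>0$, substituting $\ell=n-k$ in (1.2) gives
$$d(n,m,\alpha)=\max_{\ell=0,\dots,n}\min\Big\{\ell+\frac{n-\ell}{\gamma},\ n+(m-1)(1-\gamma)\ell\Big\}.\tag{3.1}$$
For a differentiable function $\psi$ put
$$D_\psi(x,\xi)=\psi(x+\xi)-\psi(x)-\langle\nabla\psi(x),\xi\rangle.$$
If $\psi$ is convex, this is a nonnegative convex function of $\xi$. The letter $C$ denotes constants independent of the scale $r$ and the index $j$ used below.

The sets in the first lemma are a version of Macbeath regions. The packing argument is adapted from the cap covering method of Ewald, Larman and Rogers [4].

**LEMMA 3.1.** *Let $0\le\alpha\le1$, $F\in C^{1,\alpha}$, and let $F-|\cdot|^2/2$ be convex. Let $N>0$ and let $\omega$ be the modulus of continuity of $\nabla F$ on $B(N+1)$. For each $r\in(0,1)$ there are finitely many points $x_j\in B(N)$ and convex bodies $T_j=-T_j$ such that:*

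(a) *$B(r)\subset T_j\subset B(Cr^\gamma)\cap B(r+\omega(r))$;*

(b) *$\sum_j\operatorname{vol}T_j\le C$;*

(c) *for each $x\in B(N)$ there is $j$ such that $\nabla\psi(x)-\nabla\psi(x_j)\in4T_j$ for every convex $\psi\in C^1(R^n)$ with $F-\psi$ convex.*

*Proof.* Let $\Phi$ be the Fenchel conjugate of $F$. It is finite and differentiable, and $\nabla\Phi=(\nabla F)^{-1}$ is $1$-Lipschitz. For $s=\nabla F(x)$ the definition of the conjugate gives
$$D_\Phi(s,p)=\sup_\xi\{\langle p,\xi\rangle-D_F(x,\xi)\}.\tag{3.2}$$
Define
$$T(s)=\{p:\ \Phi(s+p)+\Phi(s-p)-2\Phi(s)\le r^2\}=\{p:\ D_\Phi(s,p)+D_\Phi(s,-p)\le r^2\}.$$
This set is closed, convex and symmetric. It contains $B(r)$ because $D_\Phi(s,p)\le|p|^2/2$.

Let $s\in S:=\nabla F(B(N))$, $0\ne p\in T(s)$ and $0<t\le1$. Taking $\xi=tp/|p|$ in (3.2), we get
$$|p|\le\omega(t)+r^2/t.$$
We have $\omega(t)\le Ct^\alpha$, also when $\alpha=0$. The choices $t=r^{2/(1+\alpha)}$ and $t=r$ show that $T(s)$ satisfies the inclusions in (a).

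Next we compare the sets $T(s)$ at nearby points. Let $q=s'-s\in T(s)/2$ and $p\in T(s)/2$. Then $q\pm p\in T(s)$, so
$$\Phi(s'+p)+\Phi(s'-p)-2\Phi(s')=D_\Phi(s,q+p)+D_\Phi(s,q-p)-2D_\Phi(s,q)\le2r^2.$$
The left side is convex in $p$ and vanishes at $0$. Hence $p/2\in T(s')$, that is, $T(s)\subset4T(s')$. If $s'-s\in T(s)/8$, then $s-s'\in T(s')/2$ and we may exchange $s$ and $s'$. Thus
$$s'-s\in T(s)/8\quad\Longrightarrow\quad T(s)\subset4T(s')\ \text{ and }\ T(s')\subset4T(s).\tag{3.3}$$

Choose a maximal family of points $s_j=\nabla F(x_j)\in S$ for which the sets $s_j+T_j/34$, where $T_j=T(s_j)$, are pairwise disjoint. These sets contain balls of radius $r/34$ and lie in a bounded set independent of $r$. So the family is finite and (b) holds.

Let $x\in B(N)$ and $s=\nabla F(x)$. By maximality, $s+T(s)/34$ meets some $s_j+T_j/34$ at a point $s'$. By (3.3), $T(s)\subset4T(s')\subset16T_j$. Therefore
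$$q:=s-s_j\in\tfrac{17}{34}T_j=\tfrac12T_j.$$

Let $\psi$ be as in (c) and put $p=\nabla\psi(x)-\nabla\psi(x_j)$. The gradient of $D_\Phi(s_j,\cdot)$ at $q$ is $x-x_j$. The convexity of $F-\psi$ and of $\Phi$ gives
$$\langle p,x-x_j\rangle\le\langle q,x-x_j\rangle\le D_\Phi(s_j,2q)-D_\Phi(s_j,q)\le r^2.$$
Consequently, for every $\xi$,
$$D_F(x_j,\xi)\ge D_\psi(x_j,\xi)\ge D_\psi(x_j,x-x_j)+\langle p,\xi-(x-x_j)\rangle\ge\langle p,\xi\rangle-r^2.$$
By (3.2), $D_\Phi(s_j,p)\le r^2$. The same argument for $F-\psi$ gives $D_\Phi(s_j,q-p)\le r^2$. Also $D_\Phi(s_j,-q)\le r^2$. Since $-p/2$ is the midpoint of $q-p$ and $-q$, we obtain $D_\Phi(s_j,-p/2)\le r^2$. Hence
$$D_\Phi(s_j,p/4)+D_\Phi(s_j,-p/4)\le r^2/4+r^2/2,$$
and $p\in4T_j$. ∎

The next lemma bounds the cost of covering a product of $m$ equal boxes by cubes. Its left side is a singular value function of the kind used in [5].

**LEMMA 3.2.** *Let $0<\alpha\le1$, $d=d(n,m,\alpha)$, and let $i\in\{1,\dots,n\}$ satisfy $m(i-1)\le d\le mi$. If $0<r<1$ and $r^\gamma\ge a_1\ge\dots\ge a_n\ge r$, then*
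$$a_i^d\prod_{p<i}(a_p/a_i)^m\le a_1\cdots a_n.$$

*Proof.* Write $a_p=r^{\beta_p}$. We must show that
$$m\sum_{p<i}\beta_p+(d-m(i-1))\beta_i\ge\sum_{p=1}^n\beta_p\tag{3.4}$$
on the simplex $\gamma\le\beta_1\le\dots\le\beta_n\le1$. By linearity it suffices to check the vertices.

At a vertex the first $\ell$ coordinates equal $\gamma$ and the others equal $1$, where $0\le\ell\le n$. The right side of (3.4) is then $n-(1-\gamma)\ell$. The left side is $\gamma d$ if $\ell\ge i$, and $d-(1-\gamma)m\ell$ if $\ell<i$. By the choice of $i$, in both cases it equals
$$\max\{\gamma d,\ d-(1-\gamma)m\ell\}.$$
By (3.1), either $d\ge\ell+(n-\ell)/\gamma$ or $d\ge n+(m-1)(1-\gamma)\ell$. Each alternative implies (3.4). ∎

We use the following classical fact (see [1] and [8, Chapter 18]). Almost surely, a fractional Brownian field $R^k\to R^q$ of index $H\in(0,1)$ is locally Hölder of every order less than $H$, and its graph over $[0,1]^k$ has dimension
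$$e_{k,q}(H)=\min\{k/H,\ k+q(1-H)\}.$$
Put $e_{k,q}(0)=k+q$, so that $e_{k,q}$ is continuous on $[0,1)$.

**LEMMA 3.3.** *Let $k,q\ge1$ and $0\le H<1$. There is a continuous map $w:R^k\to R^q$, vanishing outside $[0,1]^k$, whose graph over $[0,1]^k$ has dimension at least $e_{k,q}(H)$. If $H>0$, it can be chosen so that its modulus of continuity $\omega_w$ satisfies*
$$\sum_{j\ge0}2^j\omega_w(2^{-j/H})<\infty.\tag{3.5}$$
*In particular, $w$ is then $H$-Hölder.*

*Proof.* Take $H_\nu\in(H,1)$ with $H_\nu\to H$, and pairwise disjoint cubes $U_\nu\subset[0,1]^k$. For each $\nu$ take a sample function of index $H_\nu$ with the two properties above. Multiply it by a smooth cutoff equal to $1$ on $[0,1]^k$, and change the variable affinely so that the support lies in $U_\nu$.

The resulting map $w^{(\nu)}$ is Hölder of some order greater than $H$, and its graph has dimension at least $e_{k,q}(H_\nu)$. Multiplication by a positive constant does not change this dimension. We may therefore assume that $\sup|w^{(\nu)}|\le2^{-\nu}$ and, when $H>0$, that the sum (3.5) for $w^{(\nu)}$ is at most $2^{-\nu}$. Set $w=\sum_\nu w^{(\nu)}$. ∎

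We shall also use the inequality
$$\dim(A\times A')\ge\dim A+\dim A'\tag{3.6}$$
for nonempty Borel sets [9, Chapter 8].

## 4. Proof of Theorem 1.1

Put $F=|\cdot|^2/2+f_1+\dots+f_m$ and
$$A_N=\{(\nabla F(x),\nabla f_2(x),\dots,\nabla f_m(x)):x\in B(N)\},\quad N=1,2,\dots$$
The point $x$ is a Lipschitz function of $\nabla F(x)$, and $\nabla f_1(x)=\nabla F(x)-x-\sum_{i\ge2}\nabla f_i(x)$. So $\Lambda(\mathbf f)$ is a Lipschitz image of $\bigcup_NA_N$. By Proposition 1.1 it suffices to show that $\mathcal H^d(A_N)$ is finite, and is zero when $\alpha=0$ and $n\ge2$.

Fix $r\in(0,1)$ and apply Lemma 3.1. By (c), used with $\psi=F,f_2,\dots,f_m$, the set $A_N$ is covered by translates of the products $(4T_j)^m$, one for each $j$.

Consider one body $T=T_j$. By John's theorem [7] there is a centred ellipsoid $E$ with $E\subset T\subset\sqrt n\,E$. By (a), its semiaxes $b_1\ge\dots\ge b_n$ lie in $[r/\sqrt n,Cr^\gamma]$. Put
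$$a_p=\min\{\max\{b_p,r\},r^\gamma\}.$$
The ratios $a_p/b_p$ are bounded above and below by positive constants. Hence $T$ lies in a rectangular box with sides $Ca_1,\dots,Ca_n$, and
$$r^\gamma\ge a_1\ge\dots\ge a_n\ge r,\qquad a_1\cdots a_n\le C\operatorname{vol}T,\qquad a_1\le r+\omega(r).\tag{4.1}$$

For any $i\in\{1,\dots,n\}$, the set $(4T)^m$ can be covered by at most $C\prod_{p<i}(a_p/a_i)^m$ cubes of side $a_i$. The sum of the $d$-th powers of their diameters is at most
$$Ca_i^d\prod_{p<i}(a_p/a_i)^m.\tag{4.2}$$
By (4.1), these diameters tend to zero with $r$, uniformly in $j$.

Suppose that $\alpha>0$. Since $n\le d\le mn$, we can choose $i$ as in Lemma 3.2. Then (4.2) is at most $C\operatorname{vol}T$. Summing over $j$, using (b) and letting $r\to0$, we obtain $\mathcal H^d(A_N)<\infty$.

Suppose that $\alpha=0$, so that $d=m(n-1)+1$. With $i=n$, the quantity (4.2) equals
$$Ca_n\prod_{p<n}a_p^m\le C(r+\omega(r))^{(m-1)(n-1)}\operatorname{vol}T.$$
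The sum over $j$ stays bounded as $r\to0$, and it tends to zero if $n\ge2$. ∎

## 5. Proof of Theorem 1.2

We first construct convex $h_1,\dots,h_m\in C^{1,\alpha}$ such that
$$\dim\Lambda(\mathbf h)\ge d:=d(n,m,\alpha).\tag{5.1}$$
If $n=1$ or $\alpha=1$, then $d=n$ and we take $h_i=0$. So assume that $n\ge2$ and $\alpha<1$.

Choose $k\in\{1,\dots,n-1\}$ attaining the maximum in (1.2), with $k=1$ if $\alpha=0$. Put $\ell=n-k$ and $q=(m-1)\ell$. Then
$$d=\ell+e_{k,q}(\gamma).\tag{5.2}$$
Write $x=(y,z)\in R^k\times R^\ell$. Let $w$ be given by Lemma 3.3 with $H=\gamma$, and label its components $w^{i,p}$, where $2\le i\le m$ and $1\le p\le\ell$.

We shall make $\partial(h_i-h_1)/\partial z_p$ a fixed multiple of the rough function $w^{i,p}(y)$ whenever $z_p$ lies in a Cantor set. The curvature of $h_1$ concentrated near that set will keep $h_i$ convex.

*Step 1. Scales.* We choose numbers $\delta_j>0$ with $\delta_0=1$ and put
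$$t_j=(2^{-j}\delta_j)^{1/2}.\tag{5.3}$$
If $\alpha>0$, let $\rho=2^{-1/\alpha}$ and $\delta_j=\rho^j$, so that $t_j=2^{-j/\gamma}$. If $\alpha=0$, let $\rho=1/4$ and, for $j\ge1$, take $\delta_j\le\rho\delta_{j-1}$ so small that $\omega_w(t_j)\le4^{-j}$. In both cases $\rho<1/2$, and the numbers
$$\lambda_0=\sup|w|,\qquad\lambda_j=2^j\omega_w(t_{j-1})\quad(j\ge1)$$
have a finite sum.

Let $v_j$ be the standard mollification of $w$ at scale $t_j$. Then $|v_j-w|\le\omega_w(t_j)$ and $|\nabla^\nu v_j|\le C\omega_w(t_j)t_j^{-\nu}$ for $\nu=1,2$. Put $w_0=v_0$ and $w_j=v_j-v_{j-1}$ for $j\ge1$. Then $w=\sum_jw_j$ and
$$|\nabla^\nu w_j|\le C\lambda_j2^{-j}t_j^{-\nu},\quad\nu=0,1,2.\tag{5.4}$$

*Step 2. Functions of one variable.* Start with $[0,1]$. At stage $j\ge1$, replace each interval by the two closed intervals of length $\delta_j$ at its ends. Let $K$ be the resulting Cantor set. Distinct intervals of generation $j$ are at distance at least $2\kappa\delta_j$, where $2\kappa=\rho^{-1}-2>0$.

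Let $\theta$ be the distribution function of the probability measure on $K$ giving mass $2^{-j}$ to each interval of generation $j$. It is continuous and nondecreasing, and $\theta(K)=[0,1]$.

Fix a smooth function $\zeta$ supported in $(-\kappa/2,1+\kappa/2)$ with $\zeta(t)=t$ on $[0,1]$. Fix a smooth $\chi:R\to[0,1]$ supported in $(-\kappa,1+\kappa)$ and equal to $1$ on the support of $\zeta$. With $a$ running over the left endpoints of the intervals of generation $j$, set
$$\chi_j(t)=\sum_a\chi\Big(\frac{t-a}{\delta_j}\Big),\qquad\zeta_j(t)=\delta_j\sum_a\zeta\Big(\frac{t-a}{\delta_j}\Big).$$
In each sum the terms have disjoint supports. Hence
$$0\le\chi_j\le1,\qquad|\zeta_j^{(\nu)}|\le C\delta_j^{1-\nu}\chi_j\quad(\nu=0,1,2),\qquad\zeta_j'=1\ \text{on }K.\tag{5.5}$$

Define convex functions $P_j$ by
$$P_j''=2^{-j}\delta_j^{-1}\chi_j,\qquad P_j(0)=P_j'(0)=0.$$
Then $|P_j'|\le1+2\kappa$. We claim that, if $\alpha>0$, every interval $J$ of length $\tau\le1$ satisfies
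$$\int_JP_j''\le C\tau^\alpha.\tag{5.6}$$
If $\tau\le\delta_j$, the integral is at most $\delta_j^{\alpha-1}\tau\le\tau^\alpha$. Otherwise $\delta_i<\tau\le\delta_i/\rho$ for some $1\le i\le j$. The terms of $P_j''$ belonging to a given interval $I$ of generation $i$ are supported within distance $\kappa\delta_i$ of $I$, and their total integral is at most $(1+2\kappa)2^{-i}$. Only a bounded number of these neighbourhoods meet $J$. As $2^{-i}=\delta_i^\alpha\le\tau^\alpha$, (5.6) follows. The same count shows that $\theta$ is $\alpha$-Hölder.

Consequently, for every $\alpha\in[0,1)$, the function
$$P(t)=\int_0^t\theta(s)\,ds+\sum_j\lambda_jP_j(t)$$
is convex and of class $C^{1,\alpha}$. Since both $\theta$ and $P'-\theta$ are nondecreasing,
$$|\theta(t)-\theta(t')|\le|P'(t)-P'(t')|\quad\text{for all }t,t'.\tag{5.7}$$

*Step 3. The convex functions.* For $j\ge0$ and $2\le i\le m$ define
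$$Q_j(y,z)=\frac{|y|^2}{2}+\sum_{p=1}^\ell P_j(z_p),\qquad W_{i,j}(y,z)=\sum_{p=1}^\ell\zeta_j(z_p)\,w_j^{i,p}(y),$$
$$Q(y,z)=\Big(\sum_j\lambda_j\Big)\frac{|y|^2}{2}+\sum_{p=1}^\ell P(z_p),\qquad W_i=\sum_jW_{i,j}.$$
By (5.4), (5.5) and the inequality $\delta_j\le t_j$, we have $|W_{i,j}|+|\nabla W_{i,j}|\le C\lambda_j$. Thus $W_i\in C^1(R^n)$, and its series may be differentiated once term by term.

Let $\xi=(\eta,\tau)\in R^k\times R^\ell$. By (5.3)–(5.5),
$$\begin{aligned}
|\langle\nabla^2W_{i,j}\,\xi,\xi\rangle|
&\le C\lambda_j2^{-j}\sum_p\chi_j(z_p)\Big(\frac{\delta_j}{t_j^2}|\eta|^2+\frac{2}{t_j}|\eta||\tau_p|+\frac{\tau_p^2}{\delta_j}\Big)\\
&=C\lambda_j\sum_p\chi_j(z_p)\Big(|\eta|+\frac{t_j}{\delta_j}|\tau_p|\Big)^2\\
&\le2C\ell\lambda_j\Big(|\eta|^2+\sum_pP_j''(z_p)\tau_p^2\Big)
=2C\ell\lambda_j\langle\nabla^2Q_j\,\xi,\xi\rangle.
\end{aligned}$$
So there is $\sigma>0$ such that all the functions $\lambda_jQ_j\pm\sigma W_{i,j}$ are convex. Since $Q-\sum_j\lambda_jQ_j$ is convex, the functions $Q\pm\sigma W_i$ are convex too. Set
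$$h_1=Q,\qquad h_i=Q+\sigma W_i\quad(2\le i\le m).$$

These functions are convex and of class $C^1$. We check the Hölder condition when $\alpha>0$. Both $h_i$ and $2Q-h_i$ are convex, so
$$0\le D_{h_i}(x,\xi)\le2D_Q(x,\xi)\le C|\xi|^{1+\alpha}\quad\text{for }|\xi|\le2.$$
If $|\xi'|=|\xi|\le1$, convexity gives
$$\langle\nabla h_i(x+\xi)-\nabla h_i(x),\xi'\rangle\le D_{h_i}(x,\xi+\xi')-D_{h_i}(x,\xi)\le C|\xi|^{1+\alpha}.$$
Maximizing over $\xi'$ shows that $h_i\in C^{1,\alpha}$.

*Step 4. The dimension.* Let $y\in[0,1]^k$ and $z\in K^\ell$. By (5.5),
$$\frac{\partial h_1}{\partial z_p}(y,z)=P'(z_p),\qquad\frac{\partial(h_i-h_1)}{\partial z_p}(y,z)=\sigma w^{i,p}(y).$$
Together with (5.7), this shows that
$$(y,\ w(y),\ \theta(z_1),\dots,\theta(z_\ell))$$
is a Lipschitz function of $(x,\nabla h_1(x),\dots,\nabla h_m(x))$ for these points $x=(y,z)$. Its image is the product of $[0,1]^\ell$ and the graph of $w$ over $[0,1]^k$. By Lemma 3.3, (3.6) and (5.2), this product has dimension at least $d$. This proves (5.1).

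*Step 5. Approximation.* Now let $n\ge1$ and $\alpha\in[0,1]$ be arbitrary. Subtracting from each $h_i$ its tangent affine function at $0$ only translates $\Lambda(\mathbf h)$, so we may assume that $h_i\ge0$.

Let $g_1,\dots,g_m\in C^1(R^n)$ be convex and let $\epsilon>0$. Denote by $g_i^\epsilon$ the mollification of $g_i$ at scale $\epsilon$ with an even, nonnegative, compactly supported kernel. It is smooth and convex, and $g_i^\epsilon\ge g_i$ by Jensen's inequality. Put
$$f_i=g_i^\epsilon+\epsilon|\cdot|^2+\epsilon h_i.$$
Then $f_i\in C^{1,\alpha}$ is convex, $f_i\ge g_i$, and $f_i\to g_i$ in $C^1$ on every ball as $\epsilon\to0$.

The diffeomorphism
$$(x,(u_i)_i)\mapsto\big(x,(\nabla g_i^\epsilon(x)+2\epsilon x+\epsilon u_i)_i\big)$$
takes $\Lambda(\mathbf h)$ onto $\Lambda(\mathbf f)$. As $f_1$ is strongly convex, $x$ is a Lipschitz function of $\nabla f_1(x)$. Hence $\Lambda(\mathbf f)$ is a Lipschitz image of $\Gamma(\mathbf f)$. By (5.1), Proposition 1.1 and Theorem 1.1,
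$$d\le\dim\Lambda(\mathbf f)\le\dim\Gamma(\mathbf f)\le\dim\Sigma(\mathbf f)\le d.\qquad∎$$

## 6. Proofs of Theorem 1.3 and Corollary 1.1

*Proof of Theorem 1.3.* Let $f,g\in C^{1,\alpha}$ with $f$ convex. The map $x\mapsto s=x+\nabla f(x)$ is a bijection of $R^n$, and both $x$ and $\nabla f(x)$ are Lipschitz functions of $s$ [10]. Thus $\Lambda(f,g)$ is a Lipschitz image of the graph of $s\mapsto\nabla g(x(s))$.

On a fixed cube this map has a modulus of continuity $\omega$ with $\omega(r)\le Cr^\alpha$ and $\omega(r)\to0$ as $r\to0$. For $r<1$, its graph over that cube can be covered by
$$Cr^{-n}(1+\omega(r)/r)^n$$
cubes of side $r$. This number is both $O(r^{-n(2-\alpha)})$ and $o(r^{-2n})$. By Proposition 1.1, $\dim\Sigma(f,g)\le n(2-\alpha)$ and $\mathcal H^{2n}(\Sigma(f,g))=0$.

For the lower bound, take $w$ from Lemma 3.3 with $k=q=1$ and $H=\alpha$, or $w=0$ if $\alpha=1$. Its graph has dimension at least $2-\alpha$. Let
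$$f(x)=|x|^2/2,\qquad g(x)=\sum_{p=1}^n\int_0^{x_p}w(t)\,dt.$$
Up to the order of the coordinates, $\Gamma(f,g)$ is the product of $n$ copies of the graph of $w$. By (3.6) and Proposition 1.1, $\dim\Sigma(f,g)\ge n(2-\alpha)$. ∎

*Proof of Corollary 1.1.* The translates of a subspace $V$ which meet $\Sigma(f,g)$ are parametrized by the orthogonal projection of $\Sigma(f,g)$ to $V^\perp$. If $f,g$ are convex and $\dim V=2$, this projection is Lebesgue null, because $\mathcal H^{2n-1}(\Sigma(f,g))=0$ by Theorem 1.1.

By the Marstrand–Mattila theorem [9, Chapter 9], a Borel set of dimension greater than an integer $p\ge1$ has a projection of positive measure to almost every $p$-dimensional subspace. Apply this with $p=2n-2$ to the set of dimension $2n-1$ given by Theorem 1.2. This proves the second assertion.

If only $f$ is required to be convex, the same two arguments apply with Theorem 1.3 in place of Theorems 1.1 and 1.2. ∎
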